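\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Invertibility of the Hessian in Bayesian hierarchical models:\\ Why it suffices to check the zero signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) estimates can be tracked through changes in the prior by solving an ODE whose coefficient matrix is the Hessian of the negative log-posterior. For Gaussian hierarchical models with generalized gamma hyperpriors, the main theorem of Si, Liu, and Strang states that this Hessian is invertible at almost every point of the manifold where the variances are optimal for the signal. Their argument combines a chain of matrix transformations with an induction on submatrices. We give a short proof that needs neither. Along the manifold, the determinant is a real analytic function of the signal. At the zero signal, the Hessian is block diagonal and positive definite. The theorem follows by restricting to lines through the origin. The proof covers every forward matrix and the full range of hyperparameters in the original theorem.
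\end{abstract}

\section{Background}

A linear inverse problem asks for a signal $x\in\R^n$ given data $b=Ax+\epsilon$, where $A\in\R^{m\times n}$ is known and $\epsilon$ is standard Gaussian noise. The data rarely determine $x$, so they are supplemented by a prior. The hierarchical models of \cite{CS,CPSS} express the belief that $x$ is nearly sparse. Each entry $x_j$ is a centered Gaussian with its own unknown variance $\theta_j>0$, and the variances have independent generalized gamma distributions. A MAP estimate then minimizes
\begin{equation}\label{obj}
\G(x,\theta\mid\psi)=\frac12\|b-Ax\|^2+\sum_{j=1}^n\left[\frac{x_j^2}{2\theta_j}-\eta\log\frac{\theta_j}{\vartheta_j}+\Big(\frac{\theta_j}{\vartheta_j}\Big)^r\right].
\end{equation}

The hyperparameters $\psi=(r,\eta,\vartheta)$ consist of two shape parameters and a vector of scales. We call $\psi$ \emph{admissible} if
\[
r\eta>0\qquad\text{and}\qquad \vartheta_j>0\ \text{ for all } j.
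\]
This includes both regimes treated in \cite[Appendix A]{SLS}: $r>0$ with $\eta>0$, and $r<0$ with $\eta<-3/2$. Nothing is assumed about the size or rank of $A$. We write $D_v$ for the diagonal matrix with diagonal $v$.

\section{Introduction}

The objective \eqref{obj} is convex for admissible $\psi$ with $r\ge1$. Smaller $r$ yields sparser estimates, at the cost of global convexity \cite{CPSS}. Calvetti, Pragliola, and Somersalo \cite{CPS} therefore solve a convex problem first and then switch hyperparameters. Si, Liu, and Strang \cite{SLS} move the hyperparameters continuously and follow the estimate with an ODE. They later carried the continuation idea over to posterior samples \cite{LSS}.

Each step along a path of MAP estimates solves a linear system in the Hessian of $\G$. Invertibility for almost all pairs $(x,\theta)$ says nothing about these systems, because the path lies in the $n$-dimensional manifold where $\theta$ is optimal for $x$. The main theorem of \cite{SLS}, Theorem 3.2 there, asserts invertibility almost everywhere on that manifold. (All numbered references to \cite{SLS}, and all comments on its proofs, concern the arXiv version.)

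The argument in \cite{SLS} is the only earlier one we know. It rescales the Hessian, factors the penalty term, and applies further congruences so that the variables appear only on the diagonal. It then treats a $2\times2$ base case and adds rows and columns by induction. Every second step of the induction needs a case analysis of signs and a monotonicity computation.

Our proof evaluates the Hessian at one point, $x=0$, and lets analyticity do the rest. Its ingredients have precedents. Calvetti, Pragliola, Somersalo, and Strang \cite{CPSS} study the optimal variance by implicit differentiation, and show that $\G$ is convex where the variances are small. It is classical that a nonzero analytic function on $\R^n$ vanishes only on a null set. See Mityagin \cite{Mityagin}, or Arveson \cite[Proposition B.1]{Arveson} for a proof by restriction to lines, an idea we reuse. What we add is the observation that these ideas combine to prove the theorem directly. We assume no result from the papers just cited.

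Section \ref{sec:theory} sets up the ODE and the Hessian, proves the one lemma we need, and states the invertibility and uniqueness theorems. Section \ref{sec:demo} gives two examples that mark the limits of the invertibility theorem. The first also exposes a sign error in \cite{SLS}, which our proof bypasses. The two theorems are proved in Appendices \ref{app:inv} and \ref{app:uniq}.

\section{Theory}\label{sec:theory}

\subsection{ODE System}

As in \cite{SLS}, we differentiate in the coordinates $z=[x;s]$, where $s_j=\log\theta_j$. Suppose that $z(t)$ is a differentiable curve of stationary points for the hyperparameters $\psi(t)$. Differentiating $\nabla_z\G=0$ in $t$ gives the path-following ODE
\begin{equation}\label{ode}
H\,\frac{dz}{dt}=-\big(\partial_\psi\nabla_z\G\big)\frac{d\psi}{dt},\qquad H=\nabla_z^2\G .
\end{equation}

\subsection{The Hessian}

Up to a term independent of $z$, the objective equals $\frac12\|b-Ax\|^2+\sum_j p_j(x_j,s_j)$, where
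\[
p_j(x_j,s_j)=\tfrac12x_j^2e^{-s_j}-\eta s_j+\vartheta_j^{-r}e^{rs_j}.
\]
Differentiating twice, and writing the result in terms of $\theta$, gives
\begin{equation}\label{hess}
H(x,\theta)=\begin{bmatrix}
A^\top A+D_\theta^{-1} & -D_\theta^{-1}D_x\\[2pt]
-D_\theta^{-1}D_x & \frac12D_\theta^{-1}D_x^2+r^2D_\vartheta^{-r}D_\theta^{r}
\end{bmatrix}.
\end{equation}
This is the matrix (3.6) of \cite{SLS}. Wherever $\nabla_\theta\G=0$, the chain rule gives $H=D_{[1;\theta]}\,(\nabla^2_{(x,\theta)}\G)\,D_{[1;\theta]}$. So, when the variances are optimal, invertibility does not depend on whether we differentiate in $s$ or in $\theta$.

\subsection{Invertibility of the Hessian}

Throughout, ``analytic'' means real analytic. Sums, products, and compositions of analytic functions are analytic. We use two further textbook facts \cite{KP}.

\begin{enumerate}
\item \textbf{Implicit functions.} Let $F(u,w)$ be analytic on $\R^2$, with $F=0$ and $\partial_wF\ne0$ at $(u_0,w_0)$. Then there is an analytic function $w(u)$, defined near $u_0$, such that $w(u_0)=w_0$ and $F(u,w(u))=0$.
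\item \textbf{Isolated zeros.} An analytic function on $\R$ that is not identically zero has finitely many zeros in each bounded interval.
\end{enumerate}

\begin{lemma}\label{lem}
Let $\psi$ be admissible. For each $x\in\R^n$, the function $\theta\mapsto\G(x,\theta\mid\psi)$ has a unique minimizer $\phi(x)\in(0,\infty)^n$. The map $\phi$ is analytic on $\R^n$.
\end{lemma}

\begin{proof}
We can minimize each $p_j$ over $s_j\in\R$ separately. Since $r$ and $\eta$ have the same sign, $p_j\ge\vartheta_j^{-r}e^{rs_j}-\eta s_j\to\infty$ as $s_j\to\pm\infty$. Also,
\[
\partial_{s_j}^2p_j=\tfrac12x_j^2e^{-s_j}+r^2\vartheta_j^{-r}e^{rs_j}>0 .
\]
Hence $\partial_{s_j}p_j(x_j,\cdot)$ has exactly one zero $\sigma_j(x_j)$, and this zero is the minimizer. Fact 1, applied to $F=\partial_{s_j}p_j$, gives an analytic branch of zeros near each $x_j$. By uniqueness, that branch is $\sigma_j$. So $\phi_j(x)=e^{\sigma_j(x_j)}$ is positive and analytic.
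\end{proof}

The graph $\{(x,\phi(x)):x\in\R^n\}$ is called the \emph{solution manifold}. It contains every MAP estimate. Because it is a smooth graph, ``almost everywhere'' means the same thing for its surface measure as for Lebesgue measure in $x$.

\begin{theorem}[Invertibility; {\cite[Theorem 3.2]{SLS}}]\label{thm:inv}
For every $A\in\R^{m\times n}$ and every admissible $\psi$, the Hessian $H(x,\phi(x))$ is invertible for almost all $x\in\R^n$, and so almost everywhere on the solution manifold.
\end{theorem}

The reason is that the off-diagonal blocks of \eqref{hess} vanish at $x=0$, leaving a positive definite matrix. By Lemma \ref{lem}, the determinant then has isolated zeros on every line through the origin. Appendix \ref{app:inv} gives the complete proof.

\subsection{Uniqueness of Solutions}

For completeness we include the companion result, which explains why invertibility matters for path following.

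\begin{theorem}[{\cite[Theorem 3.3]{SLS}}]\label{thm:uniq}
Let $\psi(t)$ be a continuously differentiable path of admissible hyperparameters, and let $H$ be invertible at $(z_0,\psi(t_0))$. Then, on some closed interval around $t_0$, exactly one solution of \eqref{ode} satisfies $z(t_0)=z_0$.
\end{theorem}

The proof, in Appendix \ref{app:uniq}, is a condensed form of the one in \cite{SLS}. Together, the two theorems show that a locally unique solution of \eqref{ode} starts from almost every point of the solution manifold.

\section{Demonstration}\label{sec:demo}

The following examples are not used in the proofs.

\subsection{A Singular Point}

The word ``almost'' cannot be removed from Theorem \ref{thm:inv}. Take $m=n=1$, $A=1/\sqrt5$, and $(r,\eta,\vartheta)=(\frac12,\frac18,1)$. The point $(x,\theta)=(\sqrt3/2,1)$ lies on the solution manifold, since $\partial_{s}p=-\frac38-\frac18+\frac12=0$ there. At this point,
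\[
H=\begin{bmatrix}6/5&-\sqrt3/2\\-\sqrt3/2&5/8\end{bmatrix},\qquad \det H=\tfrac34-\tfrac34=0.
\]

This example is incompatible with the factorization (3.9)--(3.10) in \cite{SLS}. Set $W=D_\theta^{-1/2}D_x$ and $Q=r^2D_\vartheta^{-r}D_\theta^r$. The scaled penalty term considered there factors as
\[
\begin{bmatrix}I&-W\\-W&Q+\frac12W^2\end{bmatrix}
=\begin{bmatrix}I&0\\-W&I\end{bmatrix}
\begin{bmatrix}I&0\\0&Q-\frac12W^2\end{bmatrix}
\begin{bmatrix}I&-W\\0&I\end{bmatrix}.
\]
In \cite{SLS} the middle factor has $Q+\frac12W^2$, which would make $H$ positive definite everywhere. That sign carries into the matrix on which the induction is run. Our proof works with \eqref{hess} itself, and so confirms the theorem as originally stated.

\subsection{The Unsmoothed Limit}

The theorem can fail when $\eta=0$. Take $r=1$ and $\eta=0$, which corresponds to an $\ell_1$ penalty. If no entry of $x$ is zero, the optimal variances exist and satisfy $x_j^2/(2\theta_j)=\theta_j/\vartheta_j$. The lower right block of \eqref{hess} is then $D_\theta^{-1}D_x^2$, so for every $v\in\R^n$,
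\[
H\begin{bmatrix}v\\D_x^{-1}v\end{bmatrix}=\begin{bmatrix}A^\top Av\\0\end{bmatrix}.
\]
If $A$ has a nontrivial null space, $H$ is singular at all of these points. Here Lemma \ref{lem} fails: no positive variance is optimal for $x_j=0$, so the manifold has no point over the zero signal.

\section{Discussion}

The proof uses little of the model. The map $\phi$ does not depend on the fidelity term. Theorem \ref{thm:inv} therefore holds, with the same proof, when $\frac12\|b-Ax\|^2$ is replaced by any analytic function on $\R^n$ whose Hessian at $0$ is positive semidefinite. The logistic regression loss is one example. The proof also works with any fixed $\theta\in(0,\infty)^n$ in place of $\phi(x)$. By Fubini's theorem, this recovers invertibility for almost all unconstrained pairs $(x,\theta)$, for which \cite{SLS} uses a separate induction.

As Si, Liu, and Strang point out, a particular solution path may still meet a null set. Theorem \ref{thm:inv} thus does not exclude folds or bifurcations along a given path.

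\appendix

\section{Proof of Theorem \ref{thm:inv}}\label{app:inv}

\begin{proof}
Let $\Delta(x)=\det H(x,\phi(x))$. The entries of \eqref{hess} are analytic on $\R^n\times(0,\infty)^n$, so $\Delta$ is analytic on $\R^n$ by Lemma \ref{lem}. At $x=0$, with $\theta=\phi(0)$,
\[
H(0,\theta)=\begin{bmatrix}A^\top A+D_\theta^{-1}&0\\0&r^2D_\vartheta^{-r}D_\theta^r\end{bmatrix}.
\]
Both diagonal blocks are positive definite, so $\Delta(0)>0$.

Thus, for each unit vector $v$, the analytic function $\tau\mapsto\Delta(\tau v)$ is not identically zero. By Fact 2, it has at most countably many zeros. The set $Z=\{x:\Delta(x)=0\}$ is closed, and in polar coordinates its Lebesgue measure is
\[
\int_{\|v\|=1}\int_0^\infty \mathbf 1_Z(\tau v)\,\tau^{n-1}\,d\tau\,dv=0,
\]
since every inner integral vanishes.
\end{proof}

\section{Proof of Theorem \ref{thm:uniq}}\label{app:uniq}

\begin{proof}
The objective is smooth in $(z,\psi)$. So $K=-H^{-1}\partial_\psi\nabla_z\G$ is defined and smooth near $(z_0,\psi(t_0))$, and there \eqref{ode} reads $z'=K(z,\psi(t))\,\psi'(t)$. On a small closed box around $(z_0,t_0)$, the right side is continuous, and is Lipschitz in $z$ uniformly in $t$. Under these hypotheses the Picard--Lindel\"of theorem gives a unique solution with $z(t_0)=z_0$ on a closed interval around $t_0$. The same argument applies in the coordinates $[x;\theta]$.
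\end{proof}

\end{document}
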